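\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, parskip, amsthm, algorithm, algpseudocode, hyperref}
\algtext*{EndIf}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}

\title{Ballistic zig-zag sampling of ranked trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the zig-zag process on phylogenetic tree space avoids diffusive behavior in the tree topology, which has no velocity of its own.
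For the Kingman coalescent on $n$ leaves without data, the answer depends on the coordinates.
If velocities drive the times between mergers, as in the sampler of Koskela, then the stationary topology is exactly a reversible Markov chain for every choice of speeds, and needs $\Omega(n^3)$ boundary crossings to decorrelate.
We show that after a linear change of coordinates in each orthant, the zig-zag process on labeled trees decorrelates in time $\Theta(\log n)$, using $\Theta(n^2 \log n)$ crossings of which $\Theta(n \log n)$ are nearest neighbor interchanges.
Among all samplers which move between adjacent orthants, the first count is optimal up to the logarithm and the second up to a constant.
\end{abstract}

\section{Introduction}\label{intro}

The zig-zag process \cite{BR17, BFR19} samples a density by moving each coordinate at constant speed and reversing it at random times.
As with other lifted chains \cite{DHN00}, the aim is to replace a random walk with persistent motion.
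Koskela \cite{Kos22} extended it to the coalescent \cite{Kin82} by way of $\tau$-space \cite{GD16}, which has one orthant of holding times for each ranked tree topology.
Velocities drive the holding times, and the topology changes when the process crosses the boundary of an orthant.

The topology is the large combinatorial part of this state space, and it is given no velocity.
Does it inherit persistent motion from the continuous coordinates?
The simulations in \cite{Kos22} track the tree height and the mutation rate, and leave this question open.
We answer it for the coalescent prior.

In holding time coordinates the answer is no: the topology is a reversible Markov chain, however the speeds are tuned.
The remedy is to let the $i$th velocity drive the total branch length below the $i$th merger.
The orthants and the rule for choosing the next orthant are unchanged, but the mergers now pass through one another like free particles.
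Our main result, Theorem \ref{main}, is that this process forgets a typical initial tree, including its leaf labels, in time of order $\log n$.

The closest earlier result is that of Simper and Palacios \cite{SP22}, whose reversible adjacent-swap chain on ranked topologies mixes in at least order $n^3$ and at most order $n^4$ steps.
A lower bound of order $n^3$ holds for every reversible chain which moves between adjacent orthants (Proposition \ref{reversible}), so no such chain can match our $O(n^2 \log n)$ crossings.
For uniform unranked trees, the chain which moves one leaf at a time mixes in order $n^2$ steps \cite{FT26}, and order $n \log n$ is attained by the non-local chain of \cite{DH02}.
We know of no earlier sampler which is proved to decorrelate a coalescent tree with $O(n \log n)$ nearest neighbor interchanges.

Our proof reduces the process to a tree analog of the random-to-top shuffle.
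Unlabeled trees are then easy to handle, and most of the work concerns the labels; the same step is identified in \cite[Section 1.4]{FT26} as an obstacle for the leaf-moving chain.
We treat the labels as cards which are exchanged, invisibly, whenever they sit on sibling leaves.
Two tools come from the study of the Thorp shuffle: revealing cards one at a time \cite{MRS09}, and passing from most of a deck to all of it by Fourier analysis \cite{Ope26a, Ope26b}.
The new inputs are the reduction itself and two Poincar\'e inequalities on trees whose constants do not depend on $n$.

Section \ref{trees} describes ranked trees and gives lower bounds for all local samplers.
Sections \ref{holding} and \ref{length} treat the two coordinate systems, and Section \ref{sinking} treats the shuffle.
Section \ref{discussion} discusses the scope of the results, and proofs are collected in the appendix.

\section{Ranked trees and boundary crossings}\label{trees}

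Throughout, $c$ and $C$ are positive absolute constants which may change between occurrences, $n$ exceeds an absolute constant, and $\| \cdot \|$ is the total variation distance.

A \emph{ranked topology} is a sequence $T = (\xi_0, \ldots, \xi_{n-1})$ of partitions of $[n] := \{1, \ldots, n\}$, in which $\xi_0$ consists of singletons and the \emph{$i$th merger} joins two blocks of $\xi_{i-1}$ to form $\xi_i$.
The blocks are \emph{clades}, and clades of size two are \emph{cherries}.
We picture the leaves at the bottom.
The set $\F$ of ranked topologies has $n!(n-1)!/2^{n-1}$ elements, and $u$ denotes its uniform distribution.
A permutation $\sigma \in \Sym_n$ acts by relabeling, $T \mapsto \sigma T$.
With $t_i$ the holding time preceding the $i$th merger, the coalescent has density
\begin{equation}\label{prior}
\pi(T, t_1, \ldots, t_{n-1}) = \exp\Bigg( - \sum_{i=1}^{n-1} \kappa_i t_i \Bigg), \qquad \kappa_i := \binom{n+1-i}{2}.
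\end{equation}

For $2 \leq i \leq n-1$, let $Q_i$ be the Markov kernel on $\F$ which replaces $\xi_{i-1}$ with a uniformly chosen different partition strictly between $\xi_{i-2}$ and $\xi_i$.
This is the rule of \cite{Kos22} for a \emph{crossing} of the boundary $t_i = 0$.
If the $i$th merger does not involve the block formed by the previous one, there is one choice, called a \emph{swap}.
Otherwise there are two, called \emph{pivots}.
On the unranked tree a swap has no effect, and a pivot is a nearest neighbor interchange.
Each $Q_i$ is symmetric and commutes with relabeling, and
\begin{equation}\label{commute}
Q_i Q_j = Q_j Q_i \quad \text{if } |i - j| \geq 2.
\end{equation}

We call a stationary process $(T_t)_{t \geq 0}$ with marginal $u$ \emph{local} if it moves by swaps and pivots.
It need not be Markov.
It is \emph{decorrelated at time $t$} if the law of $(T_0, T_t)$ is within distance $1/4$ of $u \otimes u$.
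The following bounds are geometric.
The first reflects the quadratic diameter of $\F$ \cite{CG21}, and the second follows from a count in \cite{LTZ96}.

\begin{prop}\label{limits}
If a local process is decorrelated at time $t$, then on $[0,t]$ it makes at least $cn^2$ crossings and at least $cn \log n$ pivots in expectation.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

\section{Holding time coordinates}\label{holding}

Applied to \eqref{prior}, the sampler of \cite{Kos22} moves $t_i$ with a velocity $v_i$ of fixed magnitude, which flips at rate $(\kappa_i v_i)^+$.
When $t_i$ hits zero, $v_i$ flips, and the topology is updated by $Q_i$ if $i \geq 2$.
We call this the \emph{holding time process}.

\begin{prop}\label{reversible}
For any speeds, the topology of the stationary holding time process is a reversible Markov chain with generator $\frac12 \sum_{i=2}^{n-1} \kappa_i |v_i| (Q_i - I)$.
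If this or any other local reversible Markov chain is decorrelated at time $t$, then on $[0,t]$ it makes at least $n^3/6400$ crossings in expectation.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}\label{height}
The speeds in \cite{Kos22} are $|v_i| = 1/\kappa_i$.
The processes $\kappa_i t_i$ are then independent with a common law, so the autocorrelation function of the tree height $t_1 + \ldots + t_{n-1}$ does not depend on $n$.
Meanwhile crossings occur at rate $(n-2)/2$, and the topology needs time at least $cn^2$.
Under the prior, a trace plot of the height therefore says nothing about mixing of the topology.
\end{rmk}

\section{Branch length coordinates}\label{length}

Let $y_i$ be half of the total branch length below the $i$th merger:
\begin{equation}\label{coordinates}
y_i := \sum_{j=1}^i \frac{n+1-j}{2} t_j = \sum_{j=1}^i \frac{\kappa_j t_j}{n-j}.
\end{equation}
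These are weighted versions of the node heights used in the $t$-space of \cite{GD16}.
Each orthant becomes the chamber $0 < y_1 < \ldots < y_{n-1}$, and $\sum_i \kappa_i t_i = \sum_i y_i$.
Hence, as is classical, the $y_i$ are distributed under $\pi$ as the order statistics of $n-1$ independent $\operatorname{Exp}(1)$ variables.

The \emph{length process} $(T_t, \by_t, \bv_t)_{t \geq 0}$ is the zig-zag process in these coordinates.
Coordinate $y_i$ moves with velocity $v_i \in \{-1, 1\}$, which flips at rate $(v_i)^+$.
When $y_1$ hits zero, $v_1$ flips.
When $y_{i-1}$ and $y_i$ meet, their velocities are exchanged and the topology is updated by $Q_i$.
Let $\tilde\pi$ be the product of $\pi$ and the uniform law on velocities.

\begin{thm}\label{main}
The length process has stationary distribution $\tilde\pi$ and the following properties.
\begin{enumerate}
\item From any initial state with $0 < y_1 < \ldots < y_{n-1}$, and for any $\varepsilon \in (0,1)$,
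\begin{equation*}
\| \operatorname{Law}(T_t, \by_t, \bv_t) - \tilde\pi \| \leq \varepsilon \quad \text{whenever} \quad t \geq y_{n-1} + C \log(n/\varepsilon).
\end{equation*}
The expected number of crossings on $[0,t]$ is at most $n^2(1+t)$.
\item In stationarity, crossings occur at rate $(n-1)(n-2)/4$, pivots at a rate less than $n$, and other velocity changes at rate $n-1$.
\item In stationarity, the topology is decorrelated at all times $t \geq C \log n$, and at no time $t \leq c \log n$.
\end{enumerate}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}\label{general}
With the second expression in \eqref{coordinates} as the definition of $y_i$, the theorem holds for arbitrary rates $\kappa_i > 0$.
This includes the infinite sites posterior for a sample without mutations at a fixed mutation rate $\theta$, where $\kappa_i = (n+1-i)(n+\theta-i)/2$.
\end{rmk}

Table \ref{costs} compares the costs, and Algorithm \ref{alg} specifies the length process in pseudocode.

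\begin{table}[ht]
\centering
\begin{tabular}{l | c c}
Process & Crossings & Pivots \\
\hline
Any local process & $\Omega(n^2)$ & $\Omega(n \log n)$ \\
Any local reversible chain & $\Omega(n^3)$ & $\Omega(n \log n)$ \\
Holding time process, any speeds & $\Omega(n^3)$ & $\Omega(n \log n)$ \\
Length process & $\Theta(n^2 \log n)$ & $\Theta(n \log n)$
\end{tabular}
\caption{Expected numbers of moves needed to decorrelate the topology in stationarity.}
\label{costs}
\end{table}

\begin{algorithm}
\caption{The length process targeting \eqref{prior}}
\label{alg}
\begin{algorithmic}[1]
\Require State $(T, \by, \bv)$ at time $t = 0$, terminal time $t_{\text{end}}$
\While{$t < t_{\text{end}}$}
\State For each $i$, sample $a_i \sim \operatorname{Exp}(1)$ if $v_i = 1$, and set $a_i \gets \infty$ otherwise
\State If $v_1 = -1$, set $a_1 \gets y_1$
\State For each $i \geq 2$ with $(v_{i-1}, v_i) = (1, -1)$, set $a_i \gets (y_i - y_{i-1})/2$
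\State Set $J \gets \operatorname{argmin}_i a_i$, $t \gets t + a_J$, $\by \gets \by + a_J \bv$, $v_J \gets -v_J$
\If{$J \geq 2$ and $v_J = 1$} \Comment{A crossing.}
	\State Set $v_{J-1} \gets -1$ and replace $T$ with a sample from $Q_J(T, \cdot)$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{The sinking chain}\label{sinking}

Two colliding coordinates which exchange velocities can be regarded as two particles passing through one another.
Each particle rises for an exponential time and then descends to zero, and every crossing belongs to a descent.
The proof of Theorem \ref{main} uses \eqref{commute} to rearrange the crossings so that descents take place one at a time.
A descent from rank $i$ then acts by
\begin{equation*}
G_i := Q_i Q_{i-1} \cdots Q_2, \qquad G_1 := I,
\end{equation*}
where kernels are applied from left to right.
The \emph{sinking chain} on $\F$ has generator $\cG := \sum_{i=1}^{n-1} (G_i - I)$ and semigroup $P_t := e^{t\cG}$.
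Thus each merger, at rate one, is carried below all of the others.
The chain preserves $u$ and commutes with relabeling.

\begin{thm}\label{sink}
For every $T \in \F$, $\varepsilon \in (0,1)$ and $t \geq C \log(n/\varepsilon)$, we have $\| P_t(T, \cdot) - u \| \leq \varepsilon$.
\end{thm}
\begin{proof}
See the appendix, which also proves the five lemmas below.
\end{proof}

The first lemma deals with unlabeled trees.
Let $K$ be the kernel which relabels a topology by a uniform permutation.

\begin{lem}\label{shape}
For every $T$ and $t$, we have $\| K P_t(T, \cdot) - u \|^2 \leq e^{-t} n \log n$.
\end{lem}

The next two concern the Dirichlet form
\begin{equation*}
\cE(f) := -\langle f, \cG f \rangle_u = \frac12 \sum_{T \neq T'} u(T) \cG(T, T') (f(T) - f(T'))^2 .
\end{equation*}
We write $\Sym_A$ for the group of permutations which fix every label outside $A$.

\begin{lem}\label{two}
If $f$ is invariant under $\Sym_A$ with $|A| \geq n-2$, then $\Var_u(f) \leq C \cE(f)$.
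\end{lem}

\begin{lem}\label{colors}
If $f$ is invariant under $\Sym_A \times \Sym_B$ for disjoint sets with $|A| + |B| \geq n-2$, then $\Var_u(f) \leq C \cE(f)$.
\end{lem}

Lemma \ref{two} follows two marked leaves, while Lemma \ref{colors} also follows a two-coloring of all the other leaves.
We deduce the second from the first using only the symmetry $(a\,b)T = T$ for a cherry $\{a, b\}$ of $T$.

The same symmetry produces a card shuffle.
Let $(X_t)_{t \geq 0}$ be a stationary sinking chain, and give each pair of leaves an independent Poisson clock of rate one.
A ring is \emph{active} if its pair is currently a cherry.
Start with card $a$ on leaf $a$, and at each active ring toss a fair coin to decide whether to exchange the cards on the two leaves.
Let $\Pi_t(a)$ be the leaf holding card $a$ at time $t$.
The topology $\Pi_t^{-1} X_t$, in which leaves are labeled by their cards, does not change at rings.
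It is therefore also a sinking chain started from $X_0$.

Let $\omega$ consist of the path of $X$ and the clocks, and let $\nu_t$ be the conditional law of $\Pi_t$ given $\omega$.
For a law $\nu$ on $\Sym_n$, let $\eta_B(\nu)$ be the distance between the laws of $\sigma|_{[n] \setminus B}$ under $\nu$ and under the uniform distribution $U$ on $\Sym_n$.

\begin{lem}\label{cards}
If $|B| \geq n/13$, then $\E[\eta_B(\nu_t)] \leq n^{3/2} e^{-ct}$.
\end{lem}

The last lemma is a version of the principle in \cite{Ope26a, Ope26b}.
We include a proof because we need an error bound for four different laws.

\begin{lem}\label{fourier}
Let $B_1, \ldots, B_{12}$ partition $[n]$, and set $\eta(\mu) := | \sum_\sigma \mu(\sigma) \operatorname{sgn}(\sigma) | + \sum_{k} \eta_{B_k}(\mu)$.
For any laws $\mu_1, \ldots, \mu_4$ on $\Sym_n$,
\begin{equation*}
\| \mu_4 * \mu_3 * \mu_2 * \mu_1 - U \| \leq C \Bigg( n^{-1/2} + \sum_{l=1}^4 \eta(\mu_l) \Bigg).
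\end{equation*}
\end{lem}

\section{Discussion}\label{discussion}

We have shown that a zig-zag process on a hybrid space can move its discrete variable either diffusively or almost as fast as the geometry permits, depending on the continuous coordinates.
In holding time coordinates, one crossing carries no information about where the next will occur.
In branch length coordinates, a descending merger crosses boundaries $i, i-1, \ldots, 2$ in turn.
The gain is specific to the topology.
By Remark \ref{height}, the holding time process refreshes the tree height in $O(n)$ events, whereas the length process spends order $n^2$ events per unit time.

Our results concern the prior and the targets in Remark \ref{general}.
The coordinates \eqref{coordinates} can also be used for the posteriors in \cite{Kos22}, since each derivative in $\by$ is a combination of at most two derivatives in the holding times.
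But mutations make the flip rates depend on the topology, and we prove no mixing bound in that case.
We have not optimized constants, and do not know whether the sinking chain has a cutoff, or whether some local process decorrelates with $O(n^2)$ crossings and $O(n \log n)$ pivots simultaneously.

\section*{Appendix}

Let $\rho_a(T)$ be the index of the first merger involving leaf $a$.
A crossing changes at most four of the numbers $\rho_a$, each by one.
Under $u$ we have $\P(\rho_a = i) = 2(n-i)/[n(n-1)] \leq 2/n$.
Hence, for independent uniform $T, T'$ and $n \geq 40$,
\begin{equation}\label{window}
\P( |\rho_a(T) - \rho_a(T')| \leq n/20 ) \leq \frac{2}{n} \Big( \frac{n}{10} + 1 \Big) \leq \frac14 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{limits}]
By \eqref{window} and Markov's inequality, with probability at least $1/2$ at least half of the leaves have $|\rho_a(T) - \rho_a(T')| > n/20$.
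Any path between two such topologies has at least $n^2/160$ crossings.
For $(T_0, T_t)$ this event has probability at least $1/4$, which gives the first bound.

At most $C^{n+m}$ unranked labeled binary trees lie within $m$ nearest neighbor interchanges of a given one \cite{LTZ96}; for rooted trees, regard the root as an extra leaf.
Each has at most $(n-1)!$ rankings, and so has mass at most $2^{n-1}/n!$ under $u$.
Thus $T$ and $T'$ are more than $cn \log n$ interchanges apart with probability at least $1/2$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reversible}]
The pairs $(t_i, v_i)$ evolve independently of one another and of $T_0$.
On leaving zero, $t_i$ rises for an exponential time of rate $\kappa_i |v_i|$ and takes equally long to return.
Its zeros therefore form a stationary renewal process with exponential spacings, that is, a Poisson process of rate $\kappa_i |v_i| / 2$.
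This gives the stated generator, which is symmetric.

The lower bound is a variant of the test function argument in \cite{SP22}.
Take a local reversible chain with stationary jump rate $R$ and Dirichlet form $\cE'$.
Then $\sum_a \cE'(\rho_a) \leq 2R$, so some leaf has $\cE'(\rho_a) \leq 2R/n$.
The spectral theorem and $1 - e^{-x} \leq x$ give
\begin{equation*}
\E[ (\rho_a(T_t) - \rho_a(T_0))^2 ] \leq 2t \cE'(\rho_a) \leq 4Rt/n .
\end{equation*}
If $Rt \leq n^3/6400$, then $|\rho_a(T_t) - \rho_a(T_0)| \leq n/20$ with probability at least $3/4$.
By \eqref{window}, the law of $(T_0, T_t)$ is then at distance at least $1/2$ from $u \otimes u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, assuming Theorem \ref{sink}]
\emph{Free particles.}
Let $Y_1, \ldots, Y_{n-1}$ be independent particles on $[0, \infty)$ which move at unit speed, turn downwards at rate one while rising, and turn upwards at zero.
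Their initial heights are distinct and their downward turning times have densities.
So, almost surely, no two land simultaneously, no two coincide while moving in the same direction, and none turns while meeting another.
Their ordered positions and the corresponding velocities realize $(\by_t, \bv_t)$.
Given the paths, $T_t$ is obtained from $T_0$ by applying the kernels $Q_i$ of the crossings in chronological order.
Simultaneous crossings involve disjoint pairs of ranks, so their order is immaterial by \eqref{commute}.

The densities $p_\pm(y) = e^{-y}/2$ solve the stationary equations $-p_+' - p_+ = 0$, $p_-' + p_+ = 0$ and $p_+(0) = p_-(0)$ of one particle.
Since each $Q_i$ preserves $u$, it follows that $\tilde\pi$ is stationary.

\emph{Counting events.}
Every crossing belongs to a descent, and a descent contains at most $n-2$ crossings.
The expected number of descents begun by time $t$ is at most $(n-1)(1+t)$, which gives the count in part 1.

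In stationarity, $y_i - y_{i-1}$ has density $n-i$ at zero, and independently it shrinks at speed two with probability $1/4$.
So boundary $i$ is crossed at rate $(n-i)/2$.
Given the paths, the topology before each crossing is uniform, so the crossing is a pivot with probability $2/(n+1-i)$.
Each particle turns downwards at rate $1/2$ and lands at rate $1/2$.
Summing these rates proves part 2.

\emph{Reordering.}
Call $t + y$ the \emph{level} of the space-time point $(t, y)$.
Levels do not decrease along the graph of a 1-Lipschitz function.
Crossings of boundaries $i$ and $j$ with $|i-j| \leq 1$ both lie on the graph of one ordered coordinate $y_k$, which is 1-Lipschitz.
Sorting crossings by level, with ties broken by time, therefore keeps every such pair in chronological order.
By \eqref{commute}, it leaves the product of the kernels unchanged.

Let $\ell$ be at least the greatest initial height.
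For $s \geq \ell$, let $\tau_j(s) := \inf\{ t : t + Y_j(t) > s \}$ and $z_j(s) := Y_j(\tau_j(s))$.
A particle gains level at rate two while rising, and keeps its level while descending.
So the $z_j$ are independent Markov processes which increase at speed $1/2$ and jump to zero at rate $1/2$.
A jump of $z_j$ at $s$ is a descent along the line of level $s$, and it crosses exactly those particles $k$ with $z_k(s-) < z_j(s-)$.
If $z_j(s-)$ has rank $i$ from the bottom, the boundaries crossed are $i, i-1, \ldots, 2$, and their kernels multiply to $G_i$.
We record this as a \emph{mark} $(s, i)$.
As all jump rates are equal, the marks form independent Poisson processes of rate $1/2$, one for each $i$.

Let $Z_s$ be the topology obtained by applying all crossings of level at most $s$ in sorted order.
The index of a crossing can be read from the number of particles below it, so these crossings are determined by the paths up to the times $\tau_j(s)$.
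Hence $Z_s$ and the set $z(s) := \{ z_1(s), \ldots, z_{n-1}(s) \}$ together form a Markov process driven by the marks, and $(Z_{\ell + 2r})_{r \geq 0}$ is a sinking chain.

Fix a time $t \geq \ell$.
All crossings of level at most $t$ have occurred by time $t$.
The index of a crossing can also be read from the number of particles above it, so the remaining crossings and $(\by_t, \bv_t)$ are determined by the paths after the times $\tau_j(t) \leq t$.
Given the earlier parts of the paths, these are independent particles which start upwards from the points $(t - z_j(t), z_j(t))$.
Thus the law of $(T_t, \by_t, \bv_t)$ is the image of the law of $(Z_t, z(t))$ under a Markov kernel which does not depend on the initial state.

\emph{Coupling.}
Take two initial states with heights at most $\ell$.
By Theorem \ref{sink}, at level $s_1 := \ell + 2C \log(n/\varepsilon)$ the two pairs $(Z_{s_1}, z(s_1))$ can be coupled so that the topologies agree with probability at least $1 - 2\varepsilon$.
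From then on use the same marks and the same pivot choices, so that equal topologies stay equal.
The particles which have jumped since $s_1$ occupy the lowest ranks, and have the same heights in both copies.
By level $s_2 := s_1 + 2 \log(n/\varepsilon)$, all have jumped with probability at least $1 - \varepsilon$.
Hence the laws of the two length processes are within $3\varepsilon$ at any time $t \geq s_2$.

Now take $\ell := \max\{ y_{n-1}, \log(n/\varepsilon) \}$.
A stationary initial state has a height above $\ell$ with probability at most $\varepsilon$, so the distance to $\tilde\pi$ is at most $4\varepsilon$.
Rescaling $\varepsilon$ proves part 1.
The same tail bound on the initial heights gives the first claim of part 3.
The second follows from part 2 and the pivot bound in Proposition \ref{limits}.
\end{proof}

The proofs of Lemmas \ref{shape} and \ref{two} use the planar encoding of ranked trees which is familiar from randomized search trees \cite{SA96} and coalescent point processes \cite{LS13}.
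Place the labels on a line in uniformly random order $w$, and give the $n-1$ gaps between them independent $\operatorname{Unif}(0,1)$ heights $x = (x_g)$.
Closing the gaps in increasing order of height produces a ranked topology $T(w, x)$, together with a choice of left and right child at each merger.
The pairs consisting of $w$ and a ranking of the gaps are in bijection with such \emph{drawings}.
So $T(w,x)$ is uniform, and given $T(w,x)$ the orientations of the mergers are independent fair coins.

Let $x^g$ be $x$ with $x_g$ replaced by zero.
We claim that if $g$ is the gap of the $i$th merger, then $T(w, x^g)$ has law $G_i(T, \cdot)$ given $T(w,x) = T$.
To see this, lower $x_g$ continuously, and consider the moment at which it passes another height $x_{g'}$.
If the merger at $g$ does not involve the block formed at $g'$, the result is a swap.
Otherwise $g'$ joins its original children $A_1$ and $A_2$, and $g$ joins $A_1 \cup A_2$ to a block $B$.
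Afterwards $g$ joins $B$ to whichever of $A_1$ and $A_2$ is adjacent to it.
That is decided by the orientation at $g'$, which has not been used before, so the result is a uniform pivot.
This proves the claim.

Writing $f$ for $f(T(w,x))$ and $f^g$ for $f(T(w,x^g))$, we obtain
\begin{equation}\label{planar}
\cG f(T) = \E\Bigg[ \sum_g (f^g - f) \Bigg| T(w,x) = T \Bigg], \qquad \cE(f) = \frac12 \sum_g \E[ (f^g - f)^2 ].
\end{equation}
The useful feature is that $f^g$ does not depend on $x_g$.

\begin{proof}[Proof of Lemma \ref{shape}]
Let $h = h_t$ be the density of $K P_t(T, \cdot)$ with respect to $u$.
We may assume $h > 0$, by mixing the initial law with $u$ and passing to a limit.
As $h$ is invariant under relabeling, $h(T(w,x))$ depends only on $x$.
Let $\Ent(h) := \E[h \log h] - \E[h] \log \E[h]$, and let $\Ent_g$ be the same functional with only $x_g$ integrated.
By \eqref{planar} and $\sum_g \E[h^g - h] = 0$,
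\begin{equation*}
-\frac{\mathrm{d}}{\mathrm{d} t} \Ent(h) = -\langle h, \cG \log h \rangle_u = \sum_g \E\Big[ h \log \frac{h}{h^g} - h + h^g \Big] \geq \sum_g \E[\Ent_g(h)] \geq \Ent(h).
\end{equation*}
The first inequality uses $\Ent(h) = \inf_{b > 0} \E[h \log(h/b) - h + b]$, and the second is subadditivity of entropy for product measures \cite[Chapter 4]{BLM13}.
Hence $\Ent(h_t) \leq e^{-t} \log |\F| \leq 2 e^{-t} n \log n$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{two}]
We may take $A = \{3, \ldots, n\}$.
Write $V \approx W$ if $\E[(V - W)^2] \leq C \cE(f)$.
Let $i$ and $j$ be the positions of labels 1 and 2 in $w$.
By invariance, $\E[f | w] = \phi(i,j)$ for some function $\phi$.
The Efron--Stein inequality \cite[Chapter 3]{BLM13} and \eqref{planar} give
\begin{equation*}
\E[(f - \phi(i,j))^2] \leq \sum_g \E[(f - f^g)^2] = 2\cE(f),
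\end{equation*}
so $f \approx \phi(i,j)$.
Reversing the orientations at a set of mergers determined by $T$ gives another uniform drawing of $T$.
Any approximation of $f$ therefore remains valid in the new drawing.
We use this three times.

First reverse the root.
This rotates $w$ cyclically by an amount which is uniform on $[n-1]$ and independent of $w$.
By Jensen's inequality, $f \approx \psi_0(j - i)$, where $\psi_0$ is the average of $\phi$ over all $n$ rotations and its argument is taken modulo $n$.
Next reverse every merger, which reverses $w$ and gives $f \approx \psi_0(i - j)$.
Averaging the two yields
\begin{equation*}
f \approx \psi(D), \quad \text{where } D := |i - j| \text{ and } \psi(d) := \tfrac12 [\psi_0(d) + \psi_0(-d)] = \psi(n - d).
\end{equation*}
Finally reverse the merger which first unites labels 1 and 2.
If its clade has size $s$, this replaces $D$ with $D' := s - D$, and so $\psi(D) \approx \psi(D')$.

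An interval of $s$ positions is a clade when its bounding gaps are higher than its internal gaps.
For $2 \leq s < n$, the expected number of such intervals is
\begin{equation}\label{clades}
(n - s - 1) \frac{2}{s(s+1)} + \frac{2}{s} = \frac{2n}{s(s+1)},
\end{equation}
and for $s = n$ the right hand side is a lower bound.
Let $s = d + k$.
Such an interval contains $k$ pairs of positions at distance $d$.
Each pair is separated by the highest internal gap with probability $d/(s-1)$, and holds labels 1 and 2 with probability $1/\binom{n}{2}$.
Hence, for $d < k \leq m := \lfloor n/2 \rfloor$,
\begin{equation}\label{jump}
\P(D = d, D' = k) \geq \frac{4dk}{n(d+k)^3} \geq \frac{d}{2nk^2}.
\end{equation}

Set $\bar\psi_k := \sum_{d \leq k} d \psi(d) / \binom{k+1}{2}$, $e_1 := 0$, and $e_k := \psi(k) - \bar\psi_{k-1}$ for $k \geq 2$.
By Jensen's inequality and \eqref{jump},
\begin{equation*}
\sum_{k \leq m} e_k^2 \leq 4 \sum_{d < k \leq m} \frac{d}{k^2} (\psi(k) - \psi(d))^2 \leq C n \cE(f).
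\end{equation*}
Since $\bar\psi_k - \bar\psi_{k-1} = 2e_k/(k+1)$, we have $|\psi(k) - \bar\psi_m| \leq |e_k| + 2 \sum_{k < l \leq m} |e_l| / l$.
The dual Hardy inequality $\sum_k ( \sum_{l \geq k} b_l / l )^2 \leq 4 \sum_l b_l^2$ now gives
\begin{equation*}
\sum_{k \leq m} (\psi(k) - \bar\psi_m)^2 \leq 25 \sum_{k \leq m} e_k^2 \leq C n \cE(f).
\end{equation*}
As $\P(D = d) \leq 2/n$ and $\psi(d) = \psi(n-d)$, this shows that $f \approx \psi(D) \approx \bar\psi_m$, which is a constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{colors}]
Decompose $L^2(u)$ into isotypic components for $\Sym_n$, indexed by partitions $\lambda$ of $n$.
They are orthogonal and preserved by $\cG$, so can be treated separately.
By Young's rule \cite{Sag01}, a component containing a nonzero vector fixed by $\Sym_A \times \Sym_B$ has $\lambda_1 + \lambda_2 \geq n - 2$.
The trivial component is covered by Lemma \ref{two}.
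It remains to show that $\cE(f) \geq c$ for a unit vector $f$ in a nontrivial component with $\lambda_1 + \lambda_2 \geq n-2$.

\emph{Characters.}
Let $r_2$ and $r_3$ be the scalars by which the averages of all transpositions and of all 3-cycles act on this component.
Number the boxes of $\lambda$ row by row, and let $c_i$ be the column index of box $i$ minus its row index.
The sum of all transpositions acts by $\sum_i c_i$, and the sum of all 3-cycles by $\sum_i c_i^2 - \binom{n}{2}$, as follows from the spectrum of the Jucys--Murphy elements \cite{OV96}.
Put $\Lambda_j := \lambda_1 + \ldots + \lambda_j$.
On row $j$, the difference $i - 1 - c_i$ equals $\gamma_j := \Lambda_{j-1} + j - 1$, and $i - 1 + c_i$ has mean $\Lambda_j - j$.
Comparing with the trivial representation, for which $c_i = i-1$, gives
\begin{equation*}
\binom{n}{2} (1 - r_2) = \sum_{j \geq 2} \lambda_j \gamma_j > 0, \qquad 2 \binom{n}{3} (1 - r_3) = \sum_{j \geq 2} \lambda_j \gamma_j (\Lambda_j - j).
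\end{equation*}
Every nonempty row $j \geq 2$ has $\Lambda_j - j \geq \Lambda_2 - 2 \geq n - 4$.
So, for $n \geq 20$,
\begin{equation}\label{characters}
1 - r_3 \geq \frac{3(n-4)}{2(n-2)} (1 - r_2) \geq \frac43 (1 - r_2).
\end{equation}

\emph{A Gram matrix.}
For $T \in \F$, define a matrix with rows $a \in [n]$ and columns $(b, \sigma) \in [n] \times \Sym_n$ by
\begin{equation*}
H_T(a; b, \sigma) := (n!)^{-1/2} [ f(\sigma T) - f(\sigma (a\,b) T) ],
\end{equation*}
where $(a\,a)$ is the identity.
Let $\Gamma_T := H_T H_T^\top$, and let $\bar\Gamma$ be its mean under $u$.
Averaging over $T$ and $\sigma$ averages $(a\,b)$ and $(a'\,b)(a\,b)$ over their conjugacy classes.
The diagonal and off-diagonal entries of $\bar\Gamma$ are therefore, respectively,
\begin{equation*}
\alpha := 2(n-1)(1 - r_2) > 0, \qquad \beta := (n-2)(1 - 2r_2 + r_3) \leq \alpha/3,
\end{equation*}
where the inequality follows from \eqref{characters}.

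Let $\{a, a'\}$ be a cherry of $T$.
For $b \in \{a, a'\}$, the entries in rows $a$ and $a'$ vanish.
For any other $b$, the group $\Sym_{\{a, a', b\}}$ permutes $T$, $(a\,b)T$ and $(a'\,b)T$ in all possible ways.
The quantity $\sum_\sigma (f(\sigma T_1) - f(\sigma T_2))^2$ is unchanged by a common relabeling of $T_1$ and $T_2$.
Hence the vectors $(f(\sigma T'))_\sigma$ associated with these three topologies $T'$ form an equilateral triangle, and
\begin{equation*}
\Gamma_T(a, a') = \tfrac12 \Gamma_T(a, a) = \tfrac12 \Gamma_T(a', a').
\end{equation*}
Let $M_T$ have a diagonal block $\big(\begin{smallmatrix} 1 & -2 \\ -2 & 1 \end{smallmatrix}\big)$ for each cherry of $T$, and zeros elsewhere.
Its operator norm is 3, and $\tr(M_T \Gamma_T) = 0$.
Each cherry contributes $2\alpha - 4\beta \geq 2\alpha/3$ to $\tr(M_T \bar\Gamma)$, and there are $n/3$ cherries on average by \eqref{clades}.
With $\| \cdot \|_1$ the trace norm and $T, T'$ independent and uniform, we obtain
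\begin{equation}\label{far}
\frac{2n\alpha}{9} \leq \E[ \tr( M_T (\bar\Gamma - \Gamma_T) ) ] \leq 3 \E \| \Gamma_T - \Gamma_{T'} \|_1 .
\end{equation}

\emph{Square roots.}
We bound the right hand side by passing to $\Sigma_T := \Gamma_T^{1/2}$, a standard device in the study of almost invariant vectors (cf.\ \cite{Bek90}).
Let $\| \cdot \|_2$ be the Hilbert--Schmidt norm, so that $\E \| \Sigma_T \|_2^2 = n\alpha$.
The identity $\Gamma_T - \Gamma_{T'} = \Sigma_T (\Sigma_T - \Sigma_{T'}) + (\Sigma_T - \Sigma_{T'}) \Sigma_{T'}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{root}
( \E \| \Gamma_T - \Gamma_{T'} \|_1 )^2 \leq 8 n \alpha \sum_{a, a'} \Var_u( \Sigma_\cdot(a, a') ).
\end{equation}
We have $\Gamma_{\sigma T}(\sigma a, \sigma a') = \Gamma_T(a, a')$, and hence the same identity for $\Sigma$.
So $T \mapsto \Sigma_T(a, a')$ is invariant under relabelings which fix $a$ and $a'$, and Lemma \ref{two} applies to it.
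The Araki--Yamagami inequality \cite{AY81} states that $\| (H H^\top)^{1/2} - (H' H'^\top)^{1/2} \|_2^2 \leq 2 \| H - H' \|_2^2$ for real matrices of the same size.
Applying it to each transition in the Dirichlet form yields
\begin{equation*}
\sum_{a, a'} \Var_u( \Sigma_\cdot(a, a') ) \leq C \sum_{a, b, \sigma} \cE( H_\cdot(a; b, \sigma) ) = C \sum_{a \neq b} \cE( f - f \circ (a\,b) ) = C n \alpha \cE(f).
\end{equation*}
The equalities hold because $\cE$ is a quadratic form invariant under relabeling, and $\sum_{a \neq b} f \circ (a\,b) = n(n-1) r_2 f$.
Together with \eqref{far} and \eqref{root}, this gives $(n\alpha)^2 \leq C (n\alpha)^2 \cE(f)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cards}]
Reveal the trajectories of the cards outside $B$ one at a time, in a fixed order.
At a given stage, let $F \supset B$ be the set of unrevealed cards, $m := |F|$, and $z \in F$ the next card.
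Let $F_t := \Pi_t(F)$.
Conditioning on $\omega$ and the revealed trajectories fixes the coins at those active rings which involve a revealed card, and leaves the others independent and fair.
Let $p_t$ be the resulting conditional law of $\Pi_t(z)$, and let $(a_t)$ and $(b_t)$ be conditionally independent copies of the trajectory of $z$.
Then
\begin{equation}\label{collision}
\E\Bigg[ \sum_{a \in F_t} \Big( p_t(a) - \frac1m \Big)^2 \Bigg] = \P(a_t = b_t) - \frac1m .
\end{equation}

The process $(X_t, F_t, a_t, b_t)$ is a Markov chain on $\{ (T, F, a, b) : |F| = m, \; a, b \in F \}$.
Its first coordinate is the sinking chain.
When a cherry contained in $F$ rings, its transposition is applied to $a$ and to $b$ according to two independent coins.
When any other cherry rings, its transposition is applied to $(F, a, b)$ according to one coin.
The ring moves have symmetric rates, so the uniform law is stationary.
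The Dirichlet form $\mathcal{D}$ of this chain is the sum of the contributions of sinking moves and ring moves.

We claim that $\Var(\phi) \leq C \mathcal{D}(\phi)$ whenever $\phi$ is invariant under simultaneous relabeling of all four coordinates.
For fixed $(F, a, b)$, the function $\phi(\cdot, F, a, b)$ is invariant under $\Sym_{F \setminus \{a, b\}} \times \Sym_{[n] \setminus F}$.
Its mean $\bar\phi$ under $u$ takes one value $\phi_=$ when $a = b$, and another value $\phi_{\neq}$ otherwise.
Lemma \ref{colors} gives
\begin{equation*}
\E[ (\phi - \bar\phi)^2 ] \leq C \mathcal{D}(\phi), \qquad \text{while} \qquad \Var(\bar\phi) \leq (\phi_= - \phi_{\neq})^2 / m .
\end{equation*}
Consider the states $(T, F, a, a)$ in which $a$ belongs to a cherry $\{a, a'\} \subseteq F$.
Their total mass is $\frac1m \cdot \frac23 \cdot \frac{m-1}{n-1} \geq c/m$.
Each jumps to $(T, F, a, a')$ at rate $1/4$, and this map is injective.
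Write $\phi_= - \phi_{\neq}$ as the difference of $\phi$ across such a jump, corrected by the values of $\phi - \bar\phi$ at its two ends.
Squaring and summing over these states gives
\begin{equation*}
\frac{c}{m} (\phi_= - \phi_{\neq})^2 \leq 24 \mathcal{D}(\phi) + 3 \E[ (\phi - \bar\phi)^2 ] \leq C \mathcal{D}(\phi),
\end{equation*}
which proves the claim.

The semigroup $\tilde P_t$ of this chain preserves invariance, and $\frac{\mathrm{d}}{\mathrm{d} t} \Var(\tilde P_t \phi) = -2 \mathcal{D}(\tilde P_t \phi)$.
Hence $\Var(\tilde P_t \phi) \leq e^{-2ct} \Var(\phi)$.
Take $\phi$ to be the indicator of $\{a = b\}$, which has mean $1/m$.
Since $X_0$ is uniform, \eqref{collision} is the same for all initial pairs $(F, z)$, and so equals $m \operatorname{Cov}(\phi, \tilde P_t \phi) \leq e^{-ct}$.

By the Cauchy--Schwarz inequality, the expected distance from $p_t$ to the uniform law on $F_t$ is at most $\sqrt{n} e^{-ct/2}$.
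By convexity, this remains true if we condition only on $\omega$ and the positions of the revealed cards at time $t$.
The distance between two joint laws is at most the sum of the expected distances between their successive conditional laws, so summing over the stages completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fourier}]
Let $V_\lambda$ be the irreducible orthogonal representation indexed by $\lambda$, with dimension $d_\lambda$ and character $\chi_\lambda$.
We use the estimate of Liebeck and Shalev \cite{LS04},
\begin{equation}\label{zeta}
\sum_{\lambda \vdash m} d_\lambda^{-1} = 2 + O(1/m).
\end{equation}

Let $\mu$ be one of the four laws.
Specifying $\sigma$ outside $B_k$ is the same as specifying the coset $\sigma \Sym_{B_k}$.
Obtain $\mu'$ from $\mu$ by deleting, for each $k$, every coset whose $\mu$-mass exceeds twice its uniform mass.
The deleted mass is at most $2\eta(\mu)$, and $h := n! \mu'$ has mean at most 2 on every coset of every $\Sym_{B_k}$.

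Fix $\lambda \vdash n$, and put $W := \sum_\sigma \mu'(\sigma) V_\lambda(\sigma)$ and $L := d_\lambda^{1/12}$.
On $\Sym_{B_k}$ define $e_k := \sum_\zeta d_\zeta \chi_\zeta$, where the sum is over $\zeta \vdash |B_k|$ with $d_\zeta \leq L$.
By \eqref{zeta}, $|e_k| \leq \sum_\zeta d_\zeta^2 \leq C L^3$.
Consequently the function
\begin{equation*}
h_k(\sigma) := \frac{1}{|\Sym_{B_k}|} \sum_{\tau \in \Sym_{B_k}} h(\sigma\tau) e_k(\tau)
\end{equation*}
is bounded by $C L^3$.
Its Fourier coefficient $(n!)^{-1} \sum_\sigma h_k(\sigma) V_\lambda(\sigma)$ is $W R_k$, where $R_k$ is the orthogonal projection onto the $\Sym_{B_k}$-constituents of $V_\lambda$ of dimension at most $L$.
Plancherel's formula gives $d_\lambda \| W R_k \|_2^2 \leq C L^6 = C d_\lambda^{1/2}$.

Each irreducible constituent of $V_\lambda$ under $\prod_k \Sym_{B_k}$ is a tensor product of twelve factors, with total dimension at most $d_\lambda$.
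One factor must have dimension at most $L$, so $\sum_k R_k \geq I$.
Thus
\begin{equation*}
\| W \|_2^2 \leq \sum_k \| W R_k \|_2^2 \leq C d_\lambda^{-1/2}.
\end{equation*}

Now apply Plancherel's formula to the density of $\mu_4' * \mu_3' * \mu_2' * \mu_1' - U$.
The Hilbert--Schmidt norm is submultiplicative, so the representations with $d_\lambda > 1$ contribute at most $C \sum_{d_\lambda > 1} d_\lambda^{-1} \leq C/n$ to its squared $L^2(U)$ norm.
The trivial and sign coefficients have absolute values at most $2 \sum_l \eta(\mu_l)$ and $3 \eta(\mu_1)$.
Bounding the $L^1$ norm by the $L^2$ norm and restoring the deleted mass proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sink}]
Partition $[n]$ into twelve sets of size at least $n/13$.
If there is an active ring on $[0,t]$, then the sign has mean zero under $\nu_t$.
If there is none, then $\nu_t$ is a point mass and $\sum_k \eta_{B_k}(\nu_t) \geq 1$.
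In both cases $\eta(\nu_t) \leq 2 \sum_k \eta_{B_k}(\nu_t)$.
By Lemma \ref{cards}, we can fix $t = C \log n \geq 3 \log n$ such that $\E[\eta(\nu_t)] \leq n^{-1/2}$.

Given $\omega$, the permutation $\Pi_{4t}$ is a product of four independent increments.
By stationarity, each of their conditional laws is distributed as $\nu_t$.
Lemma \ref{fourier} therefore gives $\E \| \nu_{4t} - U \| \leq C n^{-1/2}$.
Since both $X$ and $\Pi^{-1} X$ are sinking chains started from $X_0$, it follows that
\begin{equation*}
\sum_T u(T) \| P_{4t}(T, \cdot) - P_{4t} K(T, \cdot) \| \leq C n^{-1/2}.
\end{equation*}
By Lemma \ref{shape}, $P_s K(T, \cdot) = K P_s(T, \cdot)$ is within $n^{-1/2}$ of $u$ for every $T$ and $s \geq t$.
Hence $\delta(T) := \| P_{4t}(T, \cdot) - u \|$ has mean at most $C n^{-1/2}$ under $u$.
As $\delta$ takes values in $[0,1]$ and is invariant under relabeling, every $T$ satisfies
\begin{equation*}
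\| P_{5t}(T, \cdot) - u \| \leq P_t \delta(T) = P_t K \delta(T) \leq \E_u[\delta] + n^{-1/2} \leq C n^{-1/2}.
\end{equation*}
The greatest distance between two rows of a Markov kernel is submultiplicative.
So $\| P_{5kt}(T, \cdot) - u \| \leq (2C n^{-1/2})^k \leq n^{-k/4}$ for every integer $k \geq 1$, which proves the theorem.
\end{proof}

\end{document}
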